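# A Short Proof of the Stopping-Time Bound for One-Sided Testing of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fields, Javidi and Shekhar proposed a sequential test of whether a data stream follows a known Markov chain $P$. They showed that the test has level $\alpha$ and that, with an estimator of logarithmic regret, it rejects under an ergodic alternative after $\mathcal O\big(D^{-1}\log\frac1{\alpha D}\big)$ samples on average. Here $D$ is the divergence rate of the alternative from $P$. Their proof rests on a Markov extension of Wald's identity and the associated Poisson equation.

We give a short, self-contained proof that uses neither. We round the stopping time up to the end of a block of fixed length, and bound the log-likelihood ratio there from above and below. The resulting bound is explicit and has the optimal leading constant. A second choice of block length shows that the constant in the $\mathcal O(\cdot)$ can be taken independent of the alternative.

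## I. Introduction

A monitor that watches a communication network or a production line often has a good model of normal behavior and no model of failure. It should seldom raise a false alarm, however long it runs, and it should react quickly to any departure from the model. When normal behavior is a Markov chain, this is a one-sided sequential test against a composite alternative. Fields, Javidi and Shekhar [1] solve the problem by running Wald's sequential probability ratio test (SPRT) [2] with a running estimate in place of the unknown alternative.

In this paper we give a simpler proof of their main theorem [1, Theorem 2]. What makes Markov data harder than i.i.d. data is that the expected evidence from the next sample depends on the current state, and may be zero. In [1] this dependence is tracked exactly through a Poisson equation. An upper bound on the stopping time needs less: it is enough that a block of samples carries nearly its share of evidence, whichever state it starts from.

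### A. Notation

The state space is $\{1,\dots,m\}$ and logarithms are natural. For a transition matrix $Q$, the probability of moving from $i$ to $j$ is $Q(j|i)$ in one step and $Q^t(j|i)$ in $t$ steps. *Ergodic* means irreducible and aperiodic. An ergodic $Q$ has a unique stationary distribution $\rho$, and $Q^t(j|i)\to\rho_j>0$ for all $i,j$ [3, Theorem 4.9].

With $D(\cdot\|\cdot)$ the KL divergence, we write

$$d(i)=D\big(Q(\cdot|i)\,\|\,P(\cdot|i)\big),\qquad D=D_M(Q\|P)=\sum_i\rho_i\,d(i).$$

Thus $D>0$ when $Q\ne P$ is ergodic. The symbol $\mathbb P_{H_0}$ refers to data generated by $P$. The symbols $\mathbb P$ and $\mathbb E$ refer to data generated by $Q$, and $\mathbb E_x$ specifies the initial state $x$. Because $\log\frac1{\alpha D}$ can be negative, inside $\mathcal O(\cdot)$ we read it as $\max\{1,\log\frac1{\alpha D}\}$.

## II. Problem Setup

We first recall the testing problem, then compare our argument with earlier ones.

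### A. Problem Formulation

The tester knows an ergodic matrix $P$ and a level $\alpha\in(0,1)$. It observes a Markov chain $X_0,X_1,\dots$ with unknown transition matrix $Q$, and tests

$$H_0:Q=P\qquad\text{vs.}\qquad H_1:Q\neq P.$$

The initial state is fixed but arbitrary. Our bounds do not depend on it, so they also hold for a random start.

**Definition 1.** A test that rejects $H_0$ at a stopping time $\tau$ has *level $\alpha$* if $\mathbb P_{H_0}(\tau<\infty)\le\alpha$. It has *power one* against $Q$ if $\mathbb P(\tau<\infty)=1$.

The cost of the test is $\mathbb E[\tau]$. Any finite bound on this cost implies power one.

### B. Related Work

The proof in [1] controls the type-1 error by Ville's inequality. For the cost, it dominates $\tau$ by the stopping time $\tau^*$ of an oracle test. It then applies Moustakides' extension of Wald's identity [4], whose correction term solves a Poisson equation. Jensen's inequality gives an implicit inequality for $\mathbb E[\tau^*]$, which must be solved. The finiteness of $\mathbb E[\tau^*]$ is taken for granted there.

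We keep two observations from [1]: regret compares the test statistic with the oracle's, and a bounded likelihood ratio limits the overshoot. We do not need Ville's inequality, the oracle test, the Markov Wald identity, the Poisson equation or the implicit inequality. The finiteness of $\mathbb E[\tau]$ is part of our conclusion.

Later papers treat related tests. Sethi et al. [5] allow a composite null. They obtain the optimal leading constant as $\alpha\to0$ for a generalized likelihood ratio test, using concentration and continuity arguments, and they derive a matching lower bound from [4]. Wang and Si [6] prove a rejection time logarithmic in $1/\alpha$ for a mixture likelihood ratio. Gauthier, Bach and Jordan [7] use optional stopping for a known alternative started in stationarity. These results concern particular statistics, whereas the theorem of [1] covers every estimator with logarithmic regret.

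The devices we use are classical. Measuring drift over several steps is familiar from stability criteria for Markov chains [8] and from change detection with dependent data [9]. Agrawal, Ram and Ramdas [10, proof of Theorem 4.1] combine blocks, truncation and Wald's identity for power-one tests with i.i.d. data. Our step (7) is the textbook calculation behind Wald's identity, applied to blocks as an inequality. The type-1 argument is the change of measure of Wald [2] and Robbins [11]. Our contribution is to show that these devices suffice for the theorem of [1], and that they make its constant independent of $Q$. Wolfer and Kontorovich [12] found the analogous independence for fixed-length identity testing.

## III. Theoretical Results

### A. General Approach

An *estimator* produces, for each $t\ge1$, a transition matrix $\hat Q_t$ that is a function of $X_0,\dots,X_{t-1}$. The test of [1] is

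$$L_t=\prod_{s=1}^t\frac{\hat Q_s(X_s|X_{s-1})}{P(X_s|X_{s-1})},\qquad \tau=\inf\{t\ge1:L_t\ge1/\alpha\}.\tag{1}$$

Here $L_0=1$, and $L_t=\infty$ once a transition forbidden by $P$ has occurred. An oracle who knew $Q$ would use the log-likelihood ratio

$$S_t=\sum_{s=1}^t\log\frac{Q(X_s|X_{s-1})}{P(X_s|X_{s-1})}.$$

**Definition 2.** The *regret* of the estimator is

$$r_t=\max_{x_0,\dots,x_t}\ \sup_{R}\ \sum_{s=1}^t\log\frac{R(x_s|x_{s-1})}{\hat Q_s(x_s|x_{s-1})},$$

where $R$ ranges over the transition matrices that give the path positive probability. By continuity, restricting to ergodic $R$ gives the same value. In the i.i.d. setting, $R$ is restricted to matrices with equal rows.

We write the hypothesis $r_t=\mathcal O(\log t)$ as $r_t\le a\log(1+t)$ for all $t\ge0$, with a constant $a\ge1$. We use it only through

$$S_t\le\log L_t+a\log(1+t).\tag{2}$$

The other quantity in the proof is the evidence per sample in a block of length $k$, from the worst initial state:

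$$g_k=\min_x\frac{\mathbb E_x[S_k]}{k}=\min_x\ \sum_i\Big(\frac1k\sum_{t=0}^{k-1}Q^t(i|x)\Big)d(i)\ \ge0.\tag{3}$$

The two expressions agree because a step from state $i$ increases $S_t$ by $d(i)$ on average.

### B. I.I.D. Case

Suppose every row of $P$ equals $p$ and every row of $Q$ equals $q$. Blocks of length one then suffice, and we obtain [1, Theorem 1] with explicit constants.

**Theorem 1.** *The test (1) has level $\alpha$ for every estimator. Suppose that $r_t\le a\log(1+t)$ and $0<D(q\|p)<\infty$, and let $c=\max_{i:q_i>0}\log(q_i/p_i)$. Then*

$$\mathbb E[\tau]\le\frac{2}{D(q\|p)}\Big(\log\frac1\alpha+a\log\frac{2a}{D(q\|p)}+c\Big).$$

*Proof.* The level bound and inequality (8) in the proof of Theorem 2 do not use ergodicity of either chain. Apply (8) with $k=1$, $g_1=D(q\|p)$ and $\delta=g_1/2$. ∎

### C. Markov Case

The next statement contains the main theorem of [1].

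**Theorem 2.** *For every estimator, the test (1) satisfies $\mathbb P_{H_0}(\tau<\infty)\le\alpha$.*

*Suppose also that $r_t\le a\log(1+t)$, that $Q\neq P$ is ergodic, and that $Q(j|i)\le c'P(j|i)$ for all $i,j$. For each $\varepsilon\in(0,\frac12)$ there is an integer $k$, depending only on $Q$ and $\varepsilon$, such that for all $\alpha\in(0,1)$,*

$$\mathbb E[\tau]\le\frac{\log\frac1\alpha+a\log\frac{a}{\varepsilon D}+k\log c'}{(1-2\varepsilon)D}.\tag{4}$$

*In particular, the test has power one,*

$$\mathbb E[\tau]=\mathcal O\left(\frac{\log\frac1{\alpha D}}{D}\right),\qquad\text{and}\qquad\limsup_{\alpha\to0}\frac{\mathbb E[\tau]}{\log(1/\alpha)}\le\frac1D.\tag{5}$$

*Proof.* We begin with the level. Let $P(w)$ be the null probability of a finite path $w$, and let $\hat Q(w)$ be its probability when each $X_t$ is drawn from $\hat Q_t(\cdot|X_{t-1})$. If the test stops exactly at the end of $w$, then $P(w)\le\alpha\hat Q(w)$. Such paths describe disjoint events, so summing over them gives $\mathbb P_{H_0}(\tau<\infty)\le\alpha$.

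Now let $Q$ generate the data, and put $c=\log c'\ge0$. Fix integers $k,n\ge1$, truncate the stopping time, and round it up to a multiple of $k$:

$$N=\min\{\tau,n\},\qquad T=k\lceil N/k\rceil.$$

The test is still running at time $N-1$, so (2) gives $S_{N-1}\le\log\frac1\alpha+a\log N$. At most $k$ steps lead from $N-1$ to $T$, and each adds at most $c$. Hence

$$S_T\le\log\tfrac1\alpha+a\log N+kc.\tag{6}$$

The block from time $jk$ to time $(j+1)k$ contributes to $S_T$ exactly when $N>jk$. This event is determined by $X_0,\dots,X_{jk}$, and is empty once $jk\ge n$. By the Markov property at the fixed times $jk$,

$$\begin{aligned}\mathbb E[S_T]&=\sum_{j\ge0}\mathbb E\big[\mathbf 1_{\{N>jk\}}\,(S_{(j+1)k}-S_{jk})\big]\\&\ge kg_k\sum_{j\ge0}\mathbb P(N>jk)=g_k\,\mathbb E[T]\ge g_k\,\mathbb E[N].\end{aligned}\tag{7}$$

For any $\delta$ with $0<\delta<g_k$, the inequality $\log y\le y$ at $y=\delta N/a$ gives $a\log N\le\delta N+a\log\frac a\delta$. Insert this in (6), compare with (7), and subtract the finite quantity $\delta\,\mathbb E[N]$ from both sides. Letting $n\to\infty$, monotone convergence gives

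$$\mathbb E[\tau]\le\frac{\log\frac1\alpha+a\log\frac a\delta+kc}{g_k-\delta}.\tag{8}$$

It remains to choose $k$. Since $Q^t(i|x)\to\rho_i>0$, there is a $k$ for which every average in parentheses in (3) is at least $(1-\varepsilon)\rho_i$. Then $g_k\ge(1-\varepsilon)D$, and (8) with $\delta=\varepsilon D$ gives (4).

With $\varepsilon=\frac14$ and $a\geq 1$, (4) implies $\mathbb E[\tau]\le\frac2D\big(a\log\frac1{\alpha D}+a\log(4a)+kc\big)$, which is the first claim in (5). The second follows from (4) by letting $\alpha\to0$ and then $\varepsilon\to0$. ∎

**Remark 1.** The leading constant $1/D$ is that of the SPRT with $Q$ known, and no level-$\alpha$, power-one test improves on it [5, Theorem 3.3]. As in [1], the lower-order terms depend on the regret constant, on $c'$, and on how $Q$ mixes.

**Remark 2.** Even the convergence theorem for Markov chains can be avoided. The averages $\mu_k=\frac1k\sum_{t<k}Q^t(\cdot|x)$ satisfy $\|\mu_kQ-\mu_k\|_1\le2/k$. Every limit point is therefore stationary, and so equals $\rho$. This is all that the choice of $k$ requires, so Theorem 2 also holds for periodic irreducible $Q$.

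**Remark 3.** On a finite state space, a finite $c'$ fails to exist only if $Q(j|i)>0=P(j|i)$ for some $i,j$. The test then stops no later than the first transition from $i$ to $j$. For ergodic $Q$, that time has a finite mean that does not depend on $\alpha$.

### D. Uniformity over the Alternative

The theorem of [1] is now proved. Inequality (8) also gives a stronger conclusion if the block length is chosen from $P$ instead of $Q$. Over a block, either $Q$ behaves unlike $P$, which is already evidence, or it behaves like $P$ and has a fair chance of reaching the most informative state. One application of Jensen's inequality covers both cases.

**Theorem 3.** *Suppose that $r_t\le a\log(1+t)$. There is a constant $C$, depending only on $P$ and $a$, with the following property. For every $\alpha\in(0,1)$ and every transition matrix $Q$, ergodic or not, such that $\Delta=\max_id(i)$ is positive and finite,*

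$$\mathbb E[\tau]\le\frac C\Delta\,\max\Big\{1,\log\frac1{\alpha\Delta}\Big\}.$$

*For ergodic $Q$, the same bound holds with $D$ in place of $\Delta$.*

*Proof.* Since $P$ is ergodic, there are $\ell\ge1$ and $\eta>0$ with $P^\ell(i|x)\ge\eta$ for all $x,i$. Let $e^{-c}$ be the smallest positive entry of $P$. As $\Delta<\infty$, we have $Q(j|i)\le e^cP(j|i)$ for all $i,j$. Thus (8) applies with this $c$, and $\Delta\le c$.

We have $\mathbb E_x[S_{\ell+1}]=\mathbb E_x[S_\ell+d(X_\ell)]$. Using $1-y\le e^{-y}$ and Jensen's inequality, as in the Gibbs variational principle,

$$\begin{aligned}1-\mathbb E_x[S_{\ell+1}]\le e^{-\mathbb E_x[S_{\ell+1}]}&\le\mathbb E_x\big[e^{-S_\ell}e^{-d(X_\ell)}\big]\\&\le\sum_iP^\ell(i|x)\,e^{-d(i)}\le1-\eta(1-e^{-\Delta}).\end{aligned}$$

The third inequality holds because $e^{-S_\ell}$ converts the $Q$-probability of each possible path into its $P$-probability.

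Take $k=\ell+1$. Since $1-e^{-\Delta}\ge\Delta/(1+\Delta)\ge\Delta/(1+c)$, we obtain

$$g_k\ge\theta\Delta,\qquad\theta=\frac{\eta}{k(1+c)}.$$

Now (8) with $\delta=\theta\Delta/2$ gives the claim with $C=\frac2\theta\big(a+a\log\frac{2a}\theta+kc\big)$. The last statement follows because $D\le\Delta$ and the bound is decreasing in $\Delta$. ∎

### E. Estimators

The theorems apply to every estimator with logarithmic regret, and several are discussed in [1, Section III-D]. A simple example is Laplace's add-one rule applied to each row:

$$\hat Q_{t+1}(j|i)=\frac{n_{ij}+1}{n_i+m}.$$

Here $n_{ij}$ counts the transitions from $i$ to $j$ up to time $t$, and $n_i=\sum_jn_{ij}$. Appendix A recalls why this rule satisfies the regret hypothesis with $a=m(m-1)$.

## IV. Examples

### A. Block Length

Consider the two-state problem from [1, Section IV-B], with $0<\gamma\le0.9$:

$$P=\begin{pmatrix}\gamma&1-\gamma\\0.7&0.3\end{pmatrix},\qquad Q=\begin{pmatrix}\gamma&1-\gamma\\0.9&0.1\end{pmatrix}.$$

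The first rows agree, so $g_1=0$ and single steps give no bound. The second eigenvalue of $Q$ is $\lambda=\gamma-0.9\le0$. We have $Q^t(2|1)=\rho_2(1-\lambda^t)$ and $Q^t(2|2)=\rho_2+\rho_1\lambda^t$, so

$$g_k=\Big(1-\frac{1-\lambda^k}{k(1-\lambda)}\Big)D\ \ge\ \Big(1-\frac1k\Big)D.$$

Thus (4) holds with $k=\lceil1/\varepsilon\rceil$ for all these values of $\gamma$.

### B. Dependence on the Chains

The constants involve the mixing of $Q$ in Theorem 2, and that of $P$ in Theorem 3. Some such dependence is unavoidable. Let $\alpha=\frac14$, $X_0=1$ and $\gamma=\frac1{2n}$, and take

$$P=\begin{pmatrix}1-\gamma&\gamma&0\\\gamma&\frac{1-\gamma}2&\frac{1-\gamma}2\\\gamma&\frac{1-\gamma}2&\frac{1-\gamma}2\end{pmatrix},\qquad Q=\begin{pmatrix}1-\gamma&\gamma&0\\\gamma&\frac{3(1-\gamma)}4&\frac{1-\gamma}4\\\gamma&\frac{3(1-\gamma)}4&\frac{1-\gamma}4\end{pmatrix}.$$

Here $c'=\frac32$ and $\rho_1=\frac12$. The rate $D=\frac{1-\gamma}2\,D\big((\frac34,\frac14)\,\|\,(\frac12,\frac12)\big)$ stays between two positive constants as $n$ grows.

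The path that remains in state 1 for $n$ steps has probability $(1-\gamma)^n\ge\frac12>\alpha$ under both chains. Since the test has level $\alpha$, it cannot stop along this path, and so $\mathbb E[\tau]\ge n/2$. Hence no bound in terms of $\alpha$, $D$, $m$, $a$ and $c'$ alone is possible.

## V. Future Work

The constant in Theorem 3 is crude, because it uses the smallest entry of a power of $P$. It would be useful to find its correct dependence on the hitting times of $P$. A second question is whether blocks also shorten the analysis for the composite nulls of [5], where the statistic involves an infimum over null chains and is no longer a sum of one-step terms.

## Appendix

Neither calculation below is needed for Theorems 1–3.

### A. Regret of the Add-One Rule

This calculation is standard [13, Chapter 9]. Up to time $t$, the probabilities that the rule assigns to the transitions out of state $i$ have product

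$$\frac{(m-1)!\,\prod_jn_{ij}!}{(n_i+m-1)!}=\binom{n_i+m-1}{m-1}^{-1}\binom{n_i}{n_{i1},\dots,n_{im}}^{-1}.$$

The first factor on the right is at least $(1+t)^{-(m-1)}$. By the multinomial theorem, the second is at least $\prod_jR(j|i)^{n_{ij}}$ for every transition matrix $R$. Multiplying over $i$ gives $r_t\le m(m-1)\log(1+t)$.

### B. The Second-Order Term

The argument of [1] also yields a second-order term, although their theorem does not state it. It can be recovered by running the chain to the fixed time $n$ instead of to $T$.

For ergodic $Q$, the convergence $Q^t(j|i)\to\rho_j$ is geometrically fast [3, Theorem 4.9]. Under the hypotheses of Theorem 2, it follows that $W=\sup_{x,t}|\mathbb E_x[S_t]-tD|$ is finite. This constant plays the role of the Poisson correction in [1]. Conditioning on the path up to time $N$ gives

$$nD-W\le\mathbb E[S_n]\le\mathbb E[S_N]+(n-\mathbb E[N])D+W.$$

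Also $S_N\le\log\frac1\alpha+a\log N+c$, by (6) with $k=1$. So (8) holds with $D$ in place of $g_k$ and $c+2W$ in place of $kc$. Taking $\delta=D/\log\frac1\alpha$, we obtain, for fixed $P$ and $Q$ as $\alpha\to0$,

$$\mathbb E[\tau]\le\frac{\log\frac1\alpha+a\log\log\frac1\alpha+\mathcal O(1)}{D}.$$
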